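# Mixing time lower bounds for probit Gibbs samplers on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani and Zanella bound the mixing times of the data-augmentation and collapsed Gibbs samplers for probit regression by spectral quantities that do not involve the responses. For data augmentation the quantity is $\lambda=\lambda_{\max}(XQ_0^{-1}X^T)$, and they prove tightness in the intercept-only model. We ask whether the bounds can be improved on other designs. For centred Gaussian priors we show that on every design each bound is attained by some response vector, up to an explicit factor. The factor is of order $\log^5 n$, in any dimension, if the prior variances of the linear predictors are at most a small multiple of $\log^{-4}n$. Without this condition it is of order $\min\{p\log^6 n,\sqrt n\}$. Under the $g$ prior, every design has responses on which data augmentation needs order $g/\log g$ iterations, and the logarithm cannot be removed. Centring is necessary: for a non-centred prior with $p=2$, all responses can mix in $O(\sqrt\lambda)$ iterations.

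## 1. Introduction

### 1.1 The model

We code responses as $y\in\{-1,1\}^n$, with $n\ge3$, and consider the probit model

$$y_i=\operatorname{sign}(z_i),\qquad z\mid\beta\sim N(X\beta,I_n),\qquad \beta\sim N(0,Q_0^{-1}), \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is nonzero and has rows $x_i^T$. The prior is centred everywhere except in Proposition 7(ii). We write $\pi_y$ for the posterior of $(z,\beta)$ and for its marginals. Set

$$M=XQ_0^{-1}X^T,\qquad \lambda=\lambda_{\max}(M),\qquad \nu=\max_iM_{ii},\qquad \kappa=\lambda_{\max}\big(D^{1/2}(I_n+M)D^{1/2}\big),$$

where $D$ is the diagonal part of $(I_n+M)^{-1}$. Thus $\nu$ is the largest prior variance of a linear predictor. The letters $c,C$ denote positive universal constants that may change from line to line.

### 1.2 The algorithms

**Data Augmentation (DA).** The kernel $P_{\rm DA}$ of Albert and Chib (1993) draws $z$ from $\pi_y(z\mid\beta)$. It then draws $\beta$ from $N(A^{-1}X^Tz,A^{-1})$, where $A=Q_0+X^TX$.

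**Collapsed Gibbs (CG).** The kernel $P_{\rm CG}$ targets $\pi_y(z)$. It picks $i$ uniformly and redraws $z_i$ from $\pi_y(z_i\mid z_{-i})$, a Gaussian of precision $D_{ii}$ truncated to a half-line. This is the random scan form of the sampler of Holmes and Held (2006). We count its iterations in sweeps, that is, in steps of $P_{\rm CG}^n$.

## 2. Main results

### 2.1 KL-mixing times

For a $\pi$-invariant kernel $P$ let

$$\tau(P)=\sup_{\mu\le2\pi}\ \inf\{t\ge1:\mathrm{KL}(\mu P^t,\pi)\le1/10\}.$$

Only warm starts enter this definition, so a lower bound on $\tau$ cannot be blamed on initialization. Let $\tau_{\rm DA}(y)=\tau(P_{\rm DA})$ and $\tau_{\rm CG}(y)=\tau(P^n_{\rm CG})$, and let $\tau^*_{\rm DA},\tau^*_{\rm CG}$ be their maxima over $y$. Theorem 1 of Ascolani and Zanella (2026), with the sharper constant $\kappa$ obtained in its proof, gives

$$\tau^*_{\rm DA}\le C(1+\lambda),\qquad \tau^*_{\rm CG}\le C\kappa\le C\,\frac{1+\lambda}{1+\lambda_{\min}(M)}. \tag{2}$$

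### 2.2 Mixing time lower bounds

For a sufficiently small universal constant $c_0$, define

$$\Gamma=\begin{cases}\log^5n&\text{if }\nu\le c_0/\log^4n,\\ \min\{p\log^6n,\ \sqrt n\}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *In model (1), for every $X$ and $Q_0$,*

$$\tau^*_{\rm DA}\ge\frac{c\,(1+\lambda)}{\Gamma},\qquad \tau^*_{\rm CG}\ge\frac{c\,\kappa}{\Gamma}.$$

The design need not be random, well conditioned or contain an intercept. The first case of $\Gamma$ can always be reached by rescaling the prior, which gives the next result.

**Corollary 2.** *Let $B(X,Q_0^{-1})$ be an upper bound on $\tau^*_{\rm DA}$, valid for all $X$ and $Q_0$, that does not increase when $Q_0^{-1}$ is multiplied by a scalar in $(0,1)$. Then for every $X$ and $Q_0$,*

$$B(X,Q_0^{-1})\ge\frac{c\,(1+\lambda)}{(1+\nu)\log^9n}.$$

*Proof.* Apply Theorem 1 with prior covariance $\min\{1,c_0/(\nu\log^4n)\}\,Q_0^{-1}$. ∎

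Under the customary scaling $\nu=O(1)$, therefore, no such bound gains more than a polylogarithmic factor over (2), on any design. When the nonzero eigenvalues of $M$ are comparable, a different argument removes the dependence on $n$, $p$ and $\nu$ for DA.

**Theorem 3.** *In model (1), let $\lambda_0$ be the smallest nonzero eigenvalue of $M$, and let $y$ maximize the marginal likelihood. Then*

$$\tau_{\rm DA}(y)\ge\frac{c\,\lambda_0}{\log(2+\lambda_0)},\qquad \tau_{\rm CG}(y)\ge\frac{c\,\lambda_0\min_iD_{ii}}{\log(2+\lambda_0)}.$$

Both theorems are proved in Appendix B. The proofs bound the total variation distance from below, so the results also hold in that metric.

#### 2.2.1 Proof technique

The bounds (2) come from replacing the posterior by the prior. Theorem 1 rests on a converse, proved in Section 5: in each direction, some response vector leaves a fraction $c/\Gamma$ of the prior variance in place.

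**Theorem 4.** *In model (1), for every $X$, $Q_0$ and $w\in\mathbb R^p$,*

$$\max_y\operatorname{Var}(w^T\beta\mid y)\ge\frac c\Gamma\,w^TQ_0^{-1}w .$$

The proof does not exhibit the response vector. We tilt the prior predictive law of $y$ by $\exp\{s\,\mathbb E[w^T\beta\mid y]\}$. If all the posterior variances are small, the log-normalizing constant is nearly quadratic for small $s$. An integration by parts, in which responses differing in one label cancel to first order, forces it to stay nearly quadratic. This contradicts the boundedness of the posterior mean. The last step is modelled on Herbst's argument for concentration, with the inequality reversed.

### 2.3 Related literature

Upper bounds for DA were obtained by Qin and Hobert (2019) and Lee and Zhang (2024), among others. The bounds (2) build on Ascolani, Lavenant and Zanella (2024).

The closest lower bounds concern the intercept-only model with equal responses. For it, Johndrow et al. (2019) obtained order $\sqrt n$ up to logarithms, and Ascolani and Zanella (2026, Section 3) obtained order $n/\log n$ in $\chi^2$ divergence. We use their comparison between posterior variance and step size. The new task is to find a large posterior variance on an arbitrary design. We know of no earlier lower bound matching (2) on general designs, and of none matching it for CG.

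Typical responses can be much easier than the worst ones. For well-specified data on Gaussian designs with small $p/n$, Chak, Rico and Zanella (2026) show that the log-likelihood has a bounded condition number.

### 2.4 Implications

#### 2.4.1 g prior

If $Q_0^{-1}=g(X^TX)^{-1}$, then $M=g\Pi$, where $\Pi$ is the hat matrix. Hence $\lambda_0=\lambda=g$ and $D_{ii}\ge1-\Pi_{ii}$. Theorem 3 and (2) give the following.

**Corollary 5.** *Under the $g$ prior with $g\ge2$, every $X$ of full column rank satisfies $cg/\log g\le\tau^*_{\rm DA}\le Cg$. The same holds for $\tau^*_{\rm CG}$ if $\max_i\Pi_{ii}\le1/2$.*

#### 2.4.2 Diagonal precision

Let $Q_0^{-1}=\alpha I_p$, and let $\sqrt p\,X$ have i.i.d. standardized entries with finite fourth moment. If $n/p\to r\in(0,\infty)$ with $r\ne1$, then $\lambda_0\to\alpha(1-\sqrt r)^2$ almost surely (Bai and Yin, 1993). By Theorem 3, the linear growth in $r$ of the DA bound in (2) is real, up to a logarithm.

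Ascolani and Zanella (2026, Section 6.1) recommend $Q_0^{-1}=\alpha I_p/(n+p)$ for standardized covariates that resemble such a design. Theorem 1 shows what happens for correlated covariates. Suppose that $\alpha\ge1$, $|X_{ij}|\le K$ and $n\ge C\alpha K^2p\log^4n$. Then $\nu\le c_0/\log^4n$, and

$$\tau^*_{\rm DA}\ge c\,\alpha\,\lambda_{\max}(X^TX/n)/\log^5n .$$

A strong common factor among the covariates therefore makes the worst case nearly linear in $p$.

## 3. The role of the intercept and of the prior mean

With an intercept, a slow response vector is explicit whatever the other covariates are.

**Proposition 6.** *Suppose the first column of $X$ consists of ones, and let $a^2=1/(Q_0)_{11}$. For $y=(1,\dots,1)$,*

$$\tau_{\rm DA}(y)\ge\frac{c\,na^2}{(1+\nu)\log n}.$$

Since $\lambda\le n\nu$, this matches (2) up to $\log n$ when $a^2$ and $\nu$ are of order one. The next examples show where (2) can be improved for all responses at once.

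**Proposition 7.**

*(i) For $p=1$, $x_i=1$ and $Q_0=1$, we have $\lambda=n$ and $\tau^*_{\rm DA}\le Cn/\log n$.*

*(ii) For infinitely many $n$ there are a design with $p=2$ and a prior $N(\beta_0,I_2)$, with $\beta_0\ne0$, such that $\lambda=n$ and $\tau^*_{\rm DA}\le C\sqrt n$.*

Example (i) is a $g$ prior with $g=n$, so the DA lower bounds in Theorem 3 and Corollary 5 have the best possible order. Example (ii) shows that Theorem 1 fails by a polynomial factor without centring, although (2) holds for every prior mean.

## 4. Discussion

We do not prove that (2) is tight up to logarithms for every centred prior. The main remaining case is a high-dimensional, ill-conditioned design without an intercept and with $\nu$ of order one or larger. There Theorem 1 loses $\min\{p\log^6n,\sqrt n\}$ at the given prior, and Corollary 2 applies only to bounds that are monotone in the prior scale. We conjecture that Theorem 4 holds with a polylogarithmic $\Gamma$ for all $\nu$ and $p$. The powers of $\log n$ have not been optimized.

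## 5. General theory of worst-case posterior variances

### 5.1 Notation and standard facts

Replacing $X$ by $XQ_0^{-1/2}$, we assume from now on that $Q_0=I_p$, so that $|x_i|^2\le\nu$. Let $\gamma=N(0,I_p)$, $\eta_i=x_i^T\beta$ and $u_i=y_i\eta_i$. Write $m(y)$ for the marginal likelihood, $E_y$ for posterior expectation, and $\bar\beta(y)=E_y\beta$. Put

$$h=-\log\Phi,\qquad \omega=-h'=\phi/\Phi,\qquad \ell(u)=\Phi(-u)/\Phi(u).$$

Then $\pi_y(\beta)\propto e^{-U}$, with $U=|\beta|^2/2+\sum_ih(u_i)$. If $y^i$ is $y$ with its $i$-th label flipped, then $m(y^i)\pi_{y^i}(d\beta)=\ell(u_i)\,m(y)\pi_y(d\beta)$.

We use standard Mills ratio estimates without further comment (see Sampford, 1953). The function $h''=\omega(\omega+u)$ is decreasing, with values in $(0,1)$, and

$$u_-\le\omega(u)\le1+u_-,\qquad \frac c{1+u_-}\le\omega(u)+u\le1+u_+ .$$

For $u\ge0$, both $\omega(u)$ and $2\Phi(-u)$ are at most $e^{-u^2/2}$. Both $|(\log\omega)'|$ and $|(\log\ell)'|$ are at most $2+|u|$.

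For a smooth vector field $F$ which, with its derivatives, grows at most polynomially, integration by parts gives

$$E_y[\operatorname{div}F]=E_y[F^T\nabla U]=E_y[F^T\beta]-\sum_iE_y[y_i\,\omega(u_i)\,x_i^TF].\tag{3}$$

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}_yf\le E_y[\nabla f^T(\nabla^2U)^{-1}\nabla f]$. Here $\nabla^2U=I+X^TKX$, with $K=\operatorname{diag}(h''(u_i))$. Applied to $\pi_y$ and its linear tilts, it gives

$$\operatorname{Var}_yf\le E_y|\nabla f|^2,\qquad E_ye^{w^T(\beta-\bar\beta(y))}\le e^{|w|^2/2}.\tag{4}$$

Since $X(I+X^TKX)^{-1}X^T\preceq K^{-1}$, it also gives, for locally Lipschitz $f_i$,

$$\operatorname{Var}_y\Big(\sum_if_i(u_i)\Big)\le\sum_iE_y\Big[\frac{f_i'(u_i)^2}{h''(u_i)}\Big].\tag{5}$$

Finally, the transport inequality $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho,\gamma)$ of Talagrand (1996) implies

$$|E_\rho\beta|^2\le2\,\mathrm{KL}(\rho,\gamma),\qquad (E_\rho|\beta|^2)^{1/2}\le\sqrt p+\sqrt{2\,\mathrm{KL}(\rho,\gamma)}.\tag{6}$$

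**Lemma 8.** *For every $y$, $|\bar\beta(y)|^2\le n$. For every unit vector $v$, $\max_y\operatorname{Var}_y(v^T\beta)\ge c/\sqrt n$.*

*Proof.* If a centred Gaussian vector is conditioned on a cone, its squared Mahalanobis norm remains chi-squared and independent of its direction. The first claim follows, because $|E[\beta\mid z]|^2\le z^T(I+M)^{-1}z$.

Let $t=v^T\beta$ have posterior mean $\bar t$ and standard deviation $\sigma\le1$. Let $S\sim\chi^2_{n+1}$ be the squared Mahalanobis norm of $(t,z)$. Since $\operatorname{Cov}(\sqrt S,S)=E\sqrt S$, we have $\operatorname{Cov}_y(t,S)=\bar t$. Hence $|\bar t|\le\sigma\sqrt{2n+2}$.

Choose $y$ with $y_ix_i^Tv\ge0$ for all $i$. The posterior density $f$ of $t$ is then $\phi$ times a nondecreasing function. So $1\ge f(t)\Phi(-t)/\phi(t)$, and $f(t)\le1+|t|$. By Chebyshev's inequality,

$$\tfrac34\le\pi_y(|t-\bar t|\le2\sigma)\le4\sigma(3+|\bar t|)\le12\sigma+4\sigma^2\sqrt{2n+2}. \qquad ∎$$

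Lemma 8 proves Theorem 4 for $n<1024$. For the rest of the section let $n\ge1024$ and $R=C_0\log n$, where $C_0\ge20$ is a large universal constant chosen at the end. The constants $c,C$ below do not depend on $C_0$. Set $c_0=C_0^{-4}$ and

$$d=0\ \text{ if }\nu\le R^{-4},\qquad d=p\ \text{ otherwise.}$$

### 5.2 The effect of flipping one label

For $\theta\in\mathbb R^p$ define the following quantities, all depending on $y$:

$$G=\theta^T(\beta-\bar\beta(y)),\qquad \Delta_i=\theta^T(\bar\beta(y^i)-\bar\beta(y)),$$

$$\delta_i=\min\{1,|\Delta_i|\},\qquad w_i=E_y[\omega(u_i)\mathbf 1(|u_i|\le2R)].$$

**Lemma 9.** *If $|\theta|\le n$, then for every $y$,*

$$\sum_iw_i\delta_i^2\le C\,(R^3E_yG^2+R^5d+1).$$

*Proof.* Rows with $x_i=0$ have $\Delta_i=0$ and can be ignored. Let $\bar u_i$ and $\sigma_i$ be the posterior mean and standard deviation of $u_i$. By log-concavity, the density of $u_i$ is at most $1/\sigma_i$, and $\pi_y(|u_i-\bar u_i|>x\sigma_i)\le e^{1-x}$ (Lovász and Vempala, 2007, Section 5).

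*Rows with $\sigma_i>R^{-2}$.* By (4) there are none if $d=0$. Otherwise, (3) with $F=\beta-\bar\beta(y)$ gives

$$\sum_i\operatorname{Cov}_y(u_i,-\omega(u_i))=p-\operatorname{tr}\operatorname{Cov}_y(\beta)\le p .$$

With $u'$ an independent copy of $u=u_i$, the $i$-th term equals $\frac12E[(u-u')(\omega(u')-\omega(u))]$, and the integrand is nonnegative. Given $u$, we have $|u'-u|\ge1/(4R^2)$ with probability at least $1/2$. If $|u|\le2R$, then $-\omega'=h''\ge c\,\omega(u)/R$ within that distance of $u$. The $i$-th term is therefore at least $cR^{-5}w_i$, and these rows contribute at most $CR^5p$.

*Rows with $\sigma_i\le R^{-2}$.* Let $I=[\bar u_i-1/R,\bar u_i+1/R]$, so that $\pi_y(u_i\notin I)\le e^{1-R}$. Rows with $|\bar u_i|>2R+1$ have $w_i\le CRe^{-R}$ and contribute at most $C$ in total. Let $\mathcal J$ be the set of the remaining rows. For $i\in\mathcal J$, the functions $\omega$ and $\ell$ vary by bounded factors within distance $3/R$ of $\bar u_i$. In particular, $w_i\le C\omega(\bar u_i)+CRe^{-R}$.

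Let $f_i$ equal $\ell/\ell(\bar u_i)$ on $I$, extended continuously by constants. Then $c\le f_i\le C$ and $|f_i'|\le CR\,\mathbf 1_I$. Consider

$$a_j=E_y[\ell(u_i)\,\mathbf 1(u_i\in I+2j/R)]/\ell(\bar u_i),\qquad j\in\mathbb Z .$$

These numbers are proportional to the masses of consecutive intervals under a marginal of $\pi_{y^i}$, so they form a log-concave sequence. Since $a_0\ge c$ and $a_{\pm1}\le Ce^{-R}$, we get $\sum_{j\ne0}a_j\le Ce^{-R}$. Thus $\pi_{y^i}$ is within total variation distance $Ce^{-R}$ of the probability measure proportional to $f_i(u_i)\pi_y$.

Under both measures $G$ has second moment at most $Cn^3$, by (4) and Lemma 8. Its two means are $\Delta_i$ and $r_i/E_yf_i$, where $r_i=E_y[Gf_i(u_i)]$. By Cauchy–Schwarz, $|\Delta_i|\le C|r_i|+Cn^{3/2}e^{-R/2}$. Hence

$$\sum_{i\in\mathcal J}w_i\delta_i^2\le C(T+1),\qquad T=\sum_{i\in\mathcal J}\omega(\bar u_i)\,r_i^2 .$$

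Now $T=\operatorname{Cov}_y\big(G,\sum_{\mathcal J}\omega(\bar u_i)r_if_i(u_i)\big)$, and $f_i'^2/h''\le CR^3/\omega(\bar u_i)$. By (5), $T^2\le CR^3\,T\,E_yG^2$, which completes the proof. ∎

### 5.3 Tilting the responses

Let

$$\Lambda(\theta)=\log\sum_ym(y)\,e^{\theta^T\bar\beta(y)},\qquad q(y)=m(y)\,e^{\theta^T\bar\beta(y)-\Lambda(\theta)}.$$

Let $\mathbb E$ and $\mathbb P$ refer to drawing $y\sim q$ and then $\beta\sim\pi_y$. Put

$$b=\mathbb E\beta=\nabla\Lambda(\theta),\qquad k=\mathbb EG^2,\qquad H=\mathrm{KL}(q,m)=\theta^Tb-\Lambda(\theta).$$

The divergence of $\mathbb P$ from the joint law of $(y,\beta)$ in model (1) is also $H$. Let $H_0\le H$ be the divergence of its $\beta$-marginal from $\gamma$. By Jensen's inequality $\Lambda\ge0$, so (6) gives $|b|^2/2\le H_0\le H\le|\theta||b|$. Hence

$$|b|\le2|\theta|,\qquad H\le2|\theta|^2.\tag{7}$$

If $\Lambda$ were a quadratic form, $2\Lambda(\theta)-\theta^Tb$ would vanish. The next result bounds this quantity.

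**Proposition 10.** *Let $|\theta|\le n$. If $d=0$, assume also that*

$$\mathbb P(|\eta_i-x_i^Tb|>1)\le2e^{-R}\quad\text{for all }i.\tag{8}$$

*Then $2\Lambda(\theta)-\theta^Tb\le C\,(|\theta|^2/R+R^4k+R^6d+R)$.*

*Proof.* The left side equals $\theta^Tb-2H$.

*Step 1: integration by parts.* Let $\varphi(\beta)=b$ if $d=0$, and $\varphi(\beta)=\beta$ if $d=p$. In both cases $\operatorname{div}\varphi=d$ and $\mathbb E\varphi=b$. Apply (3) to $F=(1+G)\varphi$ and average over $q$:

$$\theta^Tb=\Big\{\mathbb E[(1+G)\beta^T\varphi]-d\Big\}-\sum_i\mathbb E[(1+G)\,y_i\,x_i^T\varphi\;\omega(u_i)].\tag{9}$$

By (4) and (6), the term in braces is at most $2H_0+\sqrt{2kH_0}$ if $d=0$. If $d=p$, it is at most $2H_0+2\sqrt{2pH_0}+2\sqrt k\,(\sqrt p+\sqrt{2H_0})$. In both cases it is at most

$$2H_0+C(H/R+Rk+Rd).\tag{10}$$

If $d=p$, let $\xi_i(\eta)=\eta$. If $d=0$, let $\xi_i(\eta)$ be the point of $[\eta-1,\eta+1]$ nearest to $x_i^Tb$. In both cases $\xi_i$ is 1-Lipschitz, does not depend on $y$, and satisfies $|\xi_i(\eta)-\eta|\le1$.

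We replace $x_i^T\varphi$ by $\xi_i(\eta_i)$ in (9). For $d=p$ this changes nothing. For $d=0$, the $L^6$ norms of $1+G$, $\eta_i-x_i^Tb$ and $\omega(u_i)$ are at most $Cn$, $C\sqrt n$ and $C\sqrt n$, by (4) and Lemma 8. By (8) and Hölder's inequality, the total error is at most $Cn^3e^{-R/2}\le C$.

Let $\chi$ be the even, continuous, piecewise linear function equal to 1 on $[-R,R]$ and to 0 outside $[-2R,2R]$. It remains to bound $\sum_i\mathbb E[(1+G)(F_i+N_i)]$, where

$$F_i=-y_i\,\xi_i(\eta_i)(1-\chi(\eta_i))\,\omega(u_i),\qquad N_i=-y_i\,\xi_i(\eta_i)\chi(\eta_i)\,\omega(u_i).$$

For fixed $y$ we regard these as functions of $u=u_i$.

*Step 2: large predictors are paid for by entropy.* For $u\ge R$ we have $F_i\le0$ and $F_i'^2/h''\le Cu^3\omega(u)\le C/n$. For $u\le-R$ we have $F_i\le(|u|+1)^2\le(1+3/R)u^2$ and $F_i'^2/h''\le Cu^2$. With $W=\mathbb E\sum_iu_i^2\,\mathbf 1(u_i\le-R)$, inequality (5) gives

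$$\sum_i\mathbb E[(1+G)F_i]\le(1+3/R)W+C\sqrt{k(W+1)}.$$

Let $Z=\sum_i(u_i^2/2-\log n)\,\mathbf 1(u_i\le-R)$. In model (1) the labels are independent given $\beta$, and $\Phi(-|\eta_i|)\le e^{-\eta_i^2/2}$. So in that model $E[e^Z\mid\beta]\le(1+1/n)^n\le e$.

The chain rule and the variational formula for KL give $\mathbb EZ\le H-H_0+1$. Also $\mathbb EZ\ge(1-1/R)W/2$, because $\log n\le R/2$. Therefore

$$\sum_i\mathbb E[(1+G)F_i]\le2(H-H_0)+C(H/R+Rk+1).\tag{11}$$

*Step 3: moderate predictors cancel in pairs.* The signed measure

$$N_i\,m(y)\pi_y(d\beta)=-y_i\,\xi_i(\eta_i)\chi(\eta_i)\phi(\eta_i)\prod_{j\ne i}\Phi(u_j)\,\gamma(d\beta)$$

changes sign when $y_i$ is flipped. The same flip multiplies $q/m$ by $e^{\Delta_i}$ and replaces $G$ by $G-\Delta_i$. So the pair $\{y,y^i\}$ contributes to $\mathbb E[(1+G)N_i]$ exactly

$$q(y)\Big\{(1-e^{\Delta_i})\,E_y[GN_i]+\big(1-e^{\Delta_i}(1-\Delta_i)\big)E_yN_i\Big\}.$$

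This vanishes if $\Delta_i=0$. Otherwise we represent the pair by its member with $\Delta_i<0$, for which the two coefficients lie in $[0,\delta_i]$ and $[0,\delta_i^2]$. Hence

$$\sum_i\mathbb E[(1+G)N_i]=\mathbb E\Big[G\sum_i\alpha_iN_i\Big]+\mathbb E\sum_i\alpha_i'N_i,$$

where $\alpha_i\in[0,\delta_i]$ and $\alpha_i'\in[0,\delta_i^2]$ depend on $y$ only.

The function $N_i$ vanishes for $|u|\ge2R$. For $|u|\le 2R$ it satisfies $|N_i|\le CR\,\omega$ and

$$N_i'^2/h''\le C(\omega^2/h''+R^2h'')\le CR^3\omega .$$

Put $S=\mathbb E\sum_iw_i\delta_i^2$. By (5) and then Lemma 9,

$$\sum_i\mathbb E[(1+G)N_i]\le C\sqrt{kR^3S}+CRS\le C(R^4k+R^6d+R).\tag{12}$$

Add (10), (11) and (12), and use (7). ∎

### 5.4 Proof of Theorem 4

Fix a unit vector $v$ and let $\sigma^2=\max_y\operatorname{Var}_y(v^T\beta)$. By Lemma 8 it suffices to prove $\sigma^2\ge c/(R^5+R^6d)$. We may assume $\sigma\le1/10$.

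*Choice of the tilt.* If $d=p$, set $V(s)=\Lambda(sv)$, $\theta=sv$ and $\epsilon=0$. If $d=0$, set $\epsilon=R^{-5/2}$, define the sup-convolution

$$V(s)=\max_{w\in\mathbb R^p}\Big\{\Lambda(sv+w)-\frac{|w|^2}{2\epsilon}\Big\},$$

and let $\theta=sv+w$ at a maximizer. A maximizer exists because $\Lambda$ is $\sqrt n$-Lipschitz.

In both cases $V$ is convex, $\theta=sv+\epsilon b$ and $V(s)=\Lambda(\theta)-\epsilon|b|^2/2$. Wherever $V$ is differentiable, $V'(s)=v^Tb$. Hence

$$2V(s)-sV'(s)=2\Lambda(\theta)-\theta^Tb.\tag{13}$$

By (7), $|\theta|\le2s$ and $|b|\le4s$. By (4), $k\le2s^2\sigma^2+32\,s^2R^{-5}$.

When $d=0$, maximality gives $\Lambda(\theta+w)-\Lambda(\theta)-w^Tb\le|w|^2/(2\epsilon)$ for all $w$. With (4) this yields $\mathbb Ee^{w^T(\beta-b)}\le e^{|w|^2/\epsilon}$. The probability in (8) is therefore at most $2e^{-\epsilon/(4\nu)}\le2e^{-R}$, so (8) holds.

*Values at the two ends.* Let $s_0=1/(2\sigma)\ge5$ and $s_1=16\sqrt n$. For $0\le s\le s_0$, the log-concave tail bound used in Lemma 9 gives $E_ye^{sv^T(\beta-\bar\beta(y))}\le4$. Averaging the posteriors over $m$ returns the prior, so $e^{s^2/2}\le4e^{\Lambda(sv)}$. Hence

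$$V(s)/s^2\ge1/4\quad\text{for }5\le s\le s_0 .$$

On the other hand $V(s)\le s\sqrt n+n/2$, so $V(s_1)/s_1^2\le1/8$. In particular $s_1>s_0$.

*Integration.* On $[s_0,s_1]$ we have $|\theta|\le32\sqrt n\le n$. By (13) and Proposition 10, for almost every such $s$,

$$-\frac{\mathrm d}{\mathrm ds}\frac{V(s)}{s^2}\le C\Big(\frac{R^{-1}+R^4\sigma^2}{s}+\frac{R^6d+R}{s^3}\Big).$$

Integrating, and using $\log s_1\le\log n=R/C_0$, we obtain

$$\frac18\le\frac C{C_0}+C\,(R^5+R^6d)\,\sigma^2 .$$

Taking $C_0$ large enough completes the proof. ∎

## Appendix A. Additional useful results

For a reversible kernel write $\mathcal E(f)=\frac12E(f(Y_1)-f(Y_0))^2$, where $(Y_t)$ is the stationary chain.

**Lemma 11.** *Let $P$ be reversible for a log-concave density $\pi$, and let $f$ be a nonconstant polynomial of degree at most two. Then $\tau(P)\ge c\operatorname{Var}_\pi(f)/\mathcal E(f)$.*

*Proof.* Normalize $\operatorname{Var}_\pi f=1$, let $a$ be the median of $f$, and take $\mu=\pi(\cdot\mid f>a)$. By Carbery and Wright (2001, Theorem 8), every polynomial $Q$ of degree at most two satisfies $\pi(|Q|\le\delta\|Q\|_{L^2(\pi)})\le C\sqrt\delta$. So $\pi(|f-a|\le\delta)\le C\sqrt\delta$.

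Since $1-x^t\le t(1-x)$ on $[-1,1]$, the spectral theorem gives $E(f(Y_t)-f(Y_0))^2\le2t\,\mathcal E(f)$. Therefore

$$\mu P^t(f\le a)\le C\sqrt\delta+4t\,\mathcal E(f)/\delta^2 .$$

For a small fixed $\delta$ and $t\le c/\mathcal E(f)$, this is at most $1/4$. The total variation distance from $\pi$ is then at least $1/4$, and Pinsker's inequality gives $\mathrm{KL}\ge1/8$. ∎

For DA we apply the lemma to the reversible $\beta$-chain, whose divergence from stationarity is at most that of the joint chain. For that chain and for $P^n_{\rm CG}$, the Brascamp–Lieb inequality gives, respectively,

$$\mathcal E_{\rm DA}(f)=E_y\operatorname{Var}(f\mid z)\le E_y[\nabla f^TA^{-1}\nabla f],\qquad \mathcal E_{\rm CG}(f)\le\sum_i\frac{E_y(\partial_if)^2}{D_{ii}}.\tag{14}$$

The next lemma is a form of the Poincaré analysis of the proximal sampler (Chen et al., 2022).

**Lemma 12.** *For any prior mean, $\tau_{\rm DA}(y)\le C\big(1+\operatorname{tr}(A\operatorname{Cov}_y\beta)\big)$.*

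*Proof.* We can write $A^{1/2}\beta=\zeta+N$, where $\zeta$ is an affine function of $z$ and $N$ is an independent standard Gaussian vector. The law of $\zeta$ is log-concave. Its Poincaré constant is therefore at most $C\operatorname{tr}\operatorname{Cov}\zeta$ (Bobkov, 1999), which is at most $L=C\operatorname{tr}(A\operatorname{Cov}_y\beta)$.

For $\bar f(\zeta)=E[f(\beta)\mid\zeta]$ we have $|\nabla\bar f|^2=|\operatorname{Cov}(f,N\mid\zeta)|^2\le\operatorname{Var}(f\mid\zeta)$. Hence

$$\operatorname{Var}_yf=\mathcal E_{\rm DA}(f)+\operatorname{Var}\bar f\le(1+L)\,\mathcal E_{\rm DA}(f).$$

The $\beta$-chain is positive semidefinite, so from $\mu\le2\pi_y$ it satisfies $\mathrm{KL}\le\chi^2\le e^{-2t/(1+L)}$ at time $t$. By data processing, the joint chain satisfies the same bound one step later. ∎

## Appendix B. Proofs of the results in Sections 2 and 3

### B.1 Proof of Theorem 1

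For DA, let $v$ be a top unit eigenvector of $X^TX$ and take $f=v^T\beta$. Then $\mathcal E_{\rm DA}(f)=1/(1+\lambda)$. Theorem 4 and Lemma 11 give the claim.

For CG, let $e$ be a top unit eigenvector of $D^{1/2}(I+M)D^{1/2}$. Put $a=D^{1/2}e$ and $f=a^Tz$. Then $\mathcal E_{\rm CG}(f)\le1$, $|a|\le1$ and $|X^Ta|^2\ge\kappa-1$.

Write $f=(X^Ta)^T\beta+a^T\varepsilon$, with $\varepsilon=z-X\beta$. The posterior of $(\beta,\varepsilon)$ is a standard Gaussian restricted to a convex set, so $\operatorname{Var}_y(a^T\varepsilon)\le1$. By Theorem 4, for some $y$ the standard deviation of $f$ is at least $\sqrt{c(\kappa-1)/\Gamma}-1$. Lemma 11 and $\tau\ge1$ give the claim. ∎

### B.2 Proof of Theorem 3

Let $\Theta(u)=u^2h''(u)-u\,\omega(u)$.

**Lemma 13.** *If $Eu^2<\infty$, $E\ell(u)\le1$ and $0<\delta\le1/2$, then*

$$E\Theta(u)\le C\log(1/\delta)\,Eu\;E\omega(u)+2\delta\,Eu^2 .$$

*Proof.* Let $\bar u=Eu$ and $J(u)=\ell(u)-1-\ell'(0)u$. The function $\ell=e^h-1$ is convex, with $\ell''\ge c$ on $(-\infty,1]$. So $J\ge cu^2$ for $u\le1$ and $J\ge cu$ for $u\ge1$. The hypothesis gives $0\le EJ\le C\bar u$. Hence $\bar u\ge0$ and $E|u|\le1+C\bar u$.

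Suppose that $\bar u\le1$. The function

$$\Theta(u)+\omega(0)u=u^2h''(u)+u(\omega(0)-\omega(u))$$

is at most $2u^2$ everywhere, and at most $Cu$ for $u\ge0$. It is thus at most $CJ$, and $E\Theta\le C\bar u$. Also $E\omega\ge c$, by Markov's inequality for $|u|$. The claim follows.

Suppose that $\bar u>1$. Choose $B=C\sqrt{\log(1/\delta)}\ge1$ so that $h''\le\delta$ on $[B,\infty)$ and $2|u|\omega\le\delta\ell$ on $(-\infty,-B]$. We have $\Theta\le2|u|\omega$ for $u\le0$, and $h''\le(1+u)\omega$ for $u\ge0$. Therefore

$$\Theta\le\delta u^2+2B^2u_+\omega+2B\omega+\delta\ell .$$

Since $u_+$ increases and $\omega$ decreases, $E[u_+\omega]\le Eu_+\,E\omega\le C\bar u\,E\omega$. Finally, $E\ell\le1\le Eu^2$. ∎

The component of $\beta$ orthogonal to the rows of $X$ is independent of everything else and can be discarded. So we assume $X^TX\succeq\lambda_0I$. Since $y$ maximizes $m$, we have $E_y\ell(u_i)=m(y^i)/m(y)\le1$ for every $i$.

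Let $S=\beta^T\nabla U-p$ and $f=\beta^TA\beta$. By (3), $E_y[\psi S]=E_y[\beta^T\nabla\psi]$ for $\psi\in\{1,f,S\}$. Hence $E_yS=0$, $\operatorname{Cov}_y(f,S)=2E_yf$, and

$$\operatorname{Var}_yS=2E_y|\beta|^2+\sum_iE_y\Theta(u_i).$$

Constant fields in (3) give $\bar\beta(y)=\sum_iy_ix_iE_y\omega(u_i)$. So $\sum_iE_yu_i\,E_y\omega(u_i)=|\bar\beta(y)|^2\le E_y|\beta|^2$.

Apply Lemma 13 with $\delta=1/(2+\lambda_0)$, and note that $f\ge\sum_iu_i^2\ge\lambda_0|\beta|^2$. This gives

$$\operatorname{Var}_yS\le E_yf/T,\qquad T=c\lambda_0/\log(2+\lambda_0).$$

By Cauchy–Schwarz, as in the Cramér–Rao inequality, $\operatorname{Var}_yf\ge4T\,E_yf$. By (14), $\mathcal E_{\rm DA}(f)\le4E_yf$. Lemma 11 gives the bound for DA.

For CG take $f_1(z)=E[f\mid z]=z^TXA^{-1}X^Tz+p$. Then

$$\operatorname{Var}_yf_1=\operatorname{Var}_yf-\mathcal E_{\rm DA}(f)\ge4(T-1)E_yf .$$

Since $XA^{-1}X^T\preceq I$, we have $|\nabla f_1|^2\le4f_1$. So $\mathcal E_{\rm CG}(f_1)\le4E_yf/\min_iD_{ii}$. Lemma 11 and $\tau\ge1$ finish the proof. ∎

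### B.3 Proof of Proposition 6

In the coordinates of Section 5.1 there is a unit vector $v$ with $x_i^Tv=a$ for all $i$. In particular $a^2\le\nu$. Let $r=2\sqrt{(1+\nu)\log n}/a$.

If $\beta\sim N(rv,I)$, a union bound shows that all responses equal 1 with probability at least $1/2$. By Cauchy–Schwarz, $m(y)\ge e^{-r^2}/4$. Since $\mathrm{KL}(\pi_y,\gamma)\le-\log m(y)$, inequality (6) gives $|\bar\beta(y)|\le Cr$.

Let $S=v^T\nabla U$. We have $h''\le C\sqrt{\log n}\,\omega+1/n$ and, by (3), $a\sum_iE_y\omega(u_i)=v^T\bar\beta(y)$. Hence

$$\operatorname{Var}_yS=1+a^2\sum_iE_yh''(u_i)\le C(1+\nu)\log n .$$

For $f=v^TA\beta$, both $\operatorname{Cov}_y(f,S)$ and $\mathcal E_{\rm DA}(f)$ equal $v^TAv=1+na^2$. So $\operatorname{Var}_y(f)/\mathcal E_{\rm DA}(f)\ge(1+na^2)/\operatorname{Var}_yS$, and Lemma 11 applies. ∎

### B.4 Proof of Proposition 7

We use one observation. Let $U$ be convex on $\mathbb R$, with $U''\ge c/r^2$ within distance $r$ of its minimizer $t_*$. Then $U$ increases by at least $c/2$ over each interval of length $r$ leading away from $t_*$. So the density proportional to $e^{-U}$ has variance at most $Cr^2$. In both parts we may take $n$ large.

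*Part (i).* By symmetry, let $j\le n/2$ responses equal $-1$. Then $U(t)=t^2/2+(n-j)h(t)+jh(-t)$. If $j\ge\log n$, then $U''\ge jh''(0)\ge c\log n$ everywhere.

If $j<\log n$, then $U'(\sqrt{\log n})<0$, so $t_*\ge\sqrt{\log n}$. The equation $U'(t_*)=0$ gives $(n-j)\omega(t_*)\ge t_*$. For $|t-t_*|\le1/t_*$ it follows that $U''(t)\ge(n-j)\,t\,\omega(t)\ge ct_*^2$.

In both cases $\operatorname{Var}_y\beta\le C/\log n$, and Lemma 12 gives the claim.

*Part (ii).* Let $n=k(2k+1)$, and let $o_1,\dots,o_n$ list each integer in $[-k,k]$ exactly $k$ times. Take $x_i=(1,\epsilon o_i)^T$ and $\beta_0=(0,1/\epsilon)^T$. For small $\epsilon$ we have $\lambda=n$, and $A$ is diagonal with $A_{11}=1+n$ and $A_{22}\le2$. Also $\operatorname{Var}_y\beta_2\le1$.

As $\epsilon\to0$, dominated convergence shows that $\operatorname{Var}_y\beta_1$ tends to the variance associated with

$$U(t)=t^2/2+\sum_ih(y_i(t+o_i)).$$

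There are finitely many $y$. By Lemma 12 and the observation above, it suffices to show that $U''\ge ck$ within distance $k^{-1/2}$ of $t_*$.

If $|t_*|\le k+1$, then for each such $t$ at least $k$ rows have $|t+o_i|\le2$. So $U''(t)\ge kh''(2)$.

Otherwise we may assume by symmetry that $t_*>k+1$, so that every $t_*+o_i$ exceeds 1. The equation $U'(t_*)=0$ gives

$$\sum_{i:\,y_i=1}\omega(t_*+o_i)\ge k+1 .$$

The terms with $t_*+o_i>\sqrt k$ sum to at most $ne^{-k/2}\le1$. For each remaining term, $h''(t+o_i)\ge c\,\omega(t_*+o_i)$ whenever $|t-t_*|\le k^{-1/2}$. Hence $U''(t)\ge ck$. ∎
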